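\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\LE}{\operatorname{LE}}
\newcommand{\Capa}{\operatorname{cap}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Exact Contraction Rates and a Critical Dimension\\ for Spanning-Tree Spatial Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spanning-tree priors partition a spatial domain by cutting a random spanning tree of a mesh. Their contraction theory gives upper bounds, on meshes that are coarse relative to the unknown signal strength. We determine the exact order of the partition error of the tempered Bregman generalized posterior on fine meshes, in every spatial dimension $d\ge2$. With $n$ observations, $K$ blocks per side and separation $\delta$ between the clusters, the error $\rho$ solves $n\delta^2\rho^d=\kappa(K\rho)$, where $\kappa(L)$ is of order $1$ for $d\le3$, $\log L$ for $d=4$, and $L^{d-4}$ for $d\ge5$. In two and three dimensions the posterior therefore attains the minimax rate without logarithmic loss and without knowledge of $\delta$, even when blocks far outnumber observations. From dimension four onward, refining the mesh increases the error at every admissible true partition, and from dimension five onward it eventually destroys consistency. The proof rests on matching large-deviation bounds for the shape of the pieces of a uniform spanning tree. We also show that on a fine mesh, credible balls for the partition become confidence sets after inflation by a constant. On the coarse mesh of the existing theory this can fail for every learning rate.
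\end{abstract}

\noindent{\it Keywords:} adaptation, Bayesian partition models, credible sets, generalized Bayes, loop-erased random walk, uniform spanning tree.

\section{Introduction}

Many spatial data sets are well described by a few contiguous regions with different response distributions. Spanning-tree priors are a convenient way to infer such regions, because deleting $k-1$ edges from a spanning tree of a neighborhood graph always leaves $k$ connected clusters, of arbitrary shape \citep{teixeira,luo}. \citet{hs} placed this construction on a mesh of $K\times K$ blocks, so that it partitions the domain itself. \citet{bs} combined that prior with a Bregman loss, obtaining a generalized posterior in the sense of \citet{bissiri} for compositions, counts, networks and positive-definite matrices.

The theory for these models rests on the choice of mesh. For fixed, distinct cluster means, \citet{bs} prove contraction at the rate $n^{-1/2}$ times a power of $\log n$, when each block contains slightly more than $\log n$ observations. \citet{hs} allow the separation between clusters to shrink, provided that $K$ lies in a window determined by the separation and the number of clusters. They explain the upper end of this window by the exponential growth of the partition space in $K^2$. \citet{hps} add a prior on coarsenings of the mesh in order to adapt to the number of clusters. All of these results are upper bounds in the plane. They leave open whether a fine mesh is actually harmful, whether the rates describe the true behavior of the posterior, and whether its credible sets can be trusted.

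We show that the answers depend on the dimension $d$ of the domain. Here $d=3$ arises for volumes and for planar regions that change in time, $d=4$ for volumes that change in time, and larger $d$ when covariates are appended to the coordinates. Let $\delta$ be the separation between clusters and suppose that $K\ge(n\delta^2)^{1/d}$. Our main result identifies the posterior partition error as
\begin{equation}\label{eq-rates}
\rho_n\asymp
\begin{cases}
(n\delta^2)^{-1/d}, & d=2,3,\\[1mm]
(n\delta^2)^{-1/4}\log^{1/4}\{eK^4/(n\delta^2)\}, & d=4,\\[1mm]
\min\{1,\ (n\delta^2)^{-1/4}K^{(d-4)/4}\}, & d\ge5.
\end{cases}
\end{equation}
The minimax rate is $(n\delta^2)^{-1/d}$. Thus for $d\le3$ there is no statistical trade-off in $K$: the prior finds the optimal resolution by itself. For $d\ge4$ there is one. Once $K/(n\delta^2)^{1/d}$ exceeds a constant, the lower bound in \eqref{eq-rates} holds at every admissible true partition, including one with a flat boundary. The same argument bounds the posterior spread from below, which yields frequentist coverage of inflated credible sets.

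The main work is to find, in every dimension, the order of the logarithm of the prior probability that the pieces of a uniform spanning tree approximate a given partition. The threshold $d=4$ is the dimension at which independent random walks cease to meet with probability bounded below at each scale. It is familiar from the theorem of \citet{pemantle} that the uniform spanning forest of $\mathbb Z^d$ is connected exactly when $d\le4$. The closest earlier estimates that we know are planar lower bounds. \citet{cannon} show that a uniform spanning tree of a fine lattice can be cut into an approximation of a fixed partition, to fixed accuracy, with probability bounded below. \citet{bck} force a branch to follow a chain of boxes at a cost exponential in the number of boxes. We need bounds in both directions, with the correct dependence on both the accuracy and the mesh, and we cannot use planarity.

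Section~\ref{sec-method} describes the model. Section~\ref{sec-theory} states the prior estimate and the contraction rates, and Section~\ref{sec-credible} treats credible sets. Section~\ref{sec-conc} concludes. All proofs are in the Supplementary Material.

\section{Methodology}\label{sec-method}

\noindent\textbf{Data structure and general setup.}
We use the model of \citet{bs} on $\mathcal D=[0,1]^d$, with $d\ge2$ fixed. The data are $(s_i,X_i)$, $i=1,\ldots,n$, where $s_i\in\mathcal D$ and $X_i$ represents the $i$th response in an inner-product space $\mathcal V$ of fixed dimension $r$.

\subsection{Spatial partition prior}

Divide $\mathcal D$ into $K^d$ congruent blocks, indexed by $\Lambda=\{1,\ldots,K\}^d$, and let $G_K$ join blocks that share a face. Draw a uniform spanning tree $T$ of $G_K$. Draw $k\in\{1,\ldots,k_{\max}\}$ with probability proportional to $\lambda_n^k/k!$, where $k_{\max}\le K^d$ is fixed, and delete a uniformly chosen set $F$ of $k-1$ edges of $T$. The components define a partition $\pi=\{D_1,\ldots,D_k\}$ of $\mathcal D$.

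Following \citet{hs}, we compare partitions through
\[
\epsilon_1(\pi,\pi')=1-\sum_j\max_\ell|D_j\cap D'_\ell|,
\qquad
\epsilon(\pi,\pi')=\epsilon_1(\pi,\pi')+\epsilon_1(\pi',\pi).
\]
The first quantity is the volume that is mislabeled when each cell of $\pi$ takes the label of its best match in $\pi'$. The second also penalizes unnecessary splits. Composing matching maps shows that both satisfy the triangle inequality.

\subsection{Generalized Bayesian model with Bregman loss}

Let $\Phi$ be a convex function on $\mathcal V$ that is finite at the responses and differentiable on an open convex set $\mathcal U$. For $\mu\in\mathcal U$ put $D_\Phi(x,\mu)=\Phi(x)-\Phi(\mu)-\langle\nabla\Phi(\mu),x-\mu\rangle$. The cells of $\pi$ receive independent representatives $\mu_1,\ldots,\mu_k\in\mathcal U$ with density $q_0$, and $\mu_\pi(s)=\mu_j$ for $s\in D_j$. We write $\Pi$ for the joint prior and $\Pi^k$ for the prior given $k$. The generalized posterior with learning rate $\tau>0$ is
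\[
d\Pi_n\ \propto\ \exp\Big[-\tau\sum_{i=1}^nD_\Phi\{X_i,\mu_\pi(s_i)\}\Big]\,d\Pi .
\]

\section{Posterior Contraction Theory}\label{sec-theory}

Contraction of a tempered posterior follows from a lower bound on prior mass \citep{zhang,bpy}, and an upper bound on prior mass limits the speed of contraction \citep{castillo}. We use both principles. Boundary recovery has also been studied under priors that parametrize a single star-shaped region \citep{li,syring}. A spanning-tree prior has no such parametrization, and its mass has to be estimated from the geometry of the tree.

\head{Theoretical framework and assumptions.}
Let $\pi_0=\{D_{1,0},\ldots,D_{k_0,0}\}$ be the true partition and $\mathcal B_0$ the union of the boundaries of its cells relative to $\mathcal D$. Put $\mu_0(s)=\mu_{\ell,0}$ for $s\in D_{\ell,0}$. The true law $P_0$ and the mesh size $K$ may change with $n$. The letters $c$ and $C$ denote positive constants, varying from place to place, that depend only on $d$, $k_{\max}$, $\Phi$, $q_0$, $\tau$ and the fixed quantities in the assumptions.

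\begin{assumption}[Spatial design and true partition]\label{a-space}\leavevmode
\begin{enumerate}
\item The pairs $(s_i,X_i)$ are independent. The average of the laws of $s_1,\ldots,s_n$ has a density between fixed constants $p_{\min}>0$ and $p_{\max}<\infty$.
\item We have $2\le k_0\le k_{\max}$ and $\min_\ell|D_{\ell,0}|\ge a_0>0$.
\item For $0<t\le1$, the set $\mathcal B_0$ can be covered by $C_{\mathcal B}t^{1-d}$ balls of radius $t$. For $0<t\le t_0$, each set $\{s\in D_{\ell,0}:\dist(s,\mathcal B_0)\ge t\}$ is path connected.
\end{enumerate}
\end{assumption}

These are the $d$-dimensional versions of the geometric conditions in \citet{bs}. The design condition allows independent and identically distributed locations, and also one uniformly placed location in each block.

\begin{assumption}[Response regularity]\label{a-response}\leavevmode
\begin{enumerate}
\item On $\mathcal U$, the function $\Phi$ has a continuous positive-definite Hessian and $q_0$ is continuous and positive. The $\mu_{\ell,0}$ lie in a fixed compact convex set $\mathcal K\subset\mathcal U$, and $\delta_n\le\|\mu_{\ell,0}-\mu_{\ell',0}\|\le C_\mu\delta_n$ for $\ell\ne\ell'$.
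\item We have $E_0(X_i\mid s_i)=\mu_0(s_i)$. There is a fixed $\bar\tau>0$ such that, for all $\mu\in\mathcal U$,
\begin{equation}\label{eq-central}
E_0\big(\exp[-\bar\tau D_\Phi(X_i,\mu)+\bar\tau D_\Phi\{X_i,\mu_0(s_i)\}]\mid s_i\big)\le1.
\end{equation}
\end{enumerate}
\end{assumption}

Inequality \eqref{eq-central} is the central condition of \citet{erven}, and it needs no parametric model. For quadratic loss and sub-Gaussian noise with variance proxy $\sigma^2$, it holds with $\bar\tau=\sigma^{-2}$. For compositions under Kullback--Leibler loss it holds with $\bar\tau=1$ whatever their distribution, since $\prod_h(\mu_h/\mu_{0h})^{X_h}\le\sum_hX_h\mu_h/\mu_{0h}$. If the response density is $\exp\{-\bar\tau D_\Phi(x,\mu)\}$ times a function of $x$, as for Poisson counts and Wishart matrices, then \eqref{eq-central} is an equality and $\tau=\bar\tau$ gives the ordinary posterior.

\begin{assumption}[Signal and hyperparameters]\label{a-hyper}
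The learning rate is fixed, $n\delta_n^2\ge\log^4(nK)$, and $0\le\log(1/\lambda_n)=o(n\delta_n^2)$.
\end{assumption}

This permits $\lambda_n=1$, any polynomial $K$, and separations within a logarithmic factor of $n^{-1/2}$.

\head{Prior-mass control.}
For $L\ge1$ and $1/K\le t\le1$ define
\[
\kappa(L)=
\begin{cases}
1,&d\le3,\\
\log(eL),&d=4,\\
L^{d-4},&d\ge5,
\end{cases}
\qquad\qquad
\varphi(t)=t^{1-d}\kappa(Kt).
\]
The functions $L^{2-d}\kappa(L)$ and $t\varphi(t)$ are nonincreasing.

\begin{theorem}[Cost of approximating a partition]\label{thm-prior}
Let $1/K\le t\le1$.
\begin{enumerate}
\item Under Assumption~\ref{a-space}(2)--(3), for $k_0\le k\le k_{\max}$,
\[
\Pi^k\{\epsilon_1(\pi,\pi_0)\le Ct\}\ge\exp\{-C\varphi(t)-C\log^2(eK)\}.
\]
\item Fix $a>0$, and let $\pi'$ be any measurable partition with a cell of volume in $[a,1-a]$. If $K\ge C$ and $k\le k_{\max}$, then
\[
\Pi^k\{\epsilon_1(\pi,\pi')\le ct\}\le\exp\{-c\varphi(t)\},
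\]
with constants that depend only on $a$, $d$ and $k_{\max}$.
\end{enumerate}
\end{theorem}

The proof is given in Sections~\ref{app-walk}--\ref{app-upper}. The factor $t^{1-d}$ counts the cubes of side $t$ along the boundary. The factor $\kappa(Kt)$ is the number of branches of the tree that must cross such a cube before a random walk in it is likely to hit one. Each of those branches has to be steered to the correct cluster, at constant cost, and the remaining vertices then follow by themselves. For $d\le3$ a bounded number of branches per cube is enough, so $\varphi$ does not depend on $K$.

\head{Partition contraction.}
Let $\rho_n$ be the smallest $t\in[1/K,1]$ such that
\[
n\delta_n^2t^d\ge\kappa(Kt),
\]
with $\rho_n=1$ if there is none, and put $\zeta_n=n\delta_n^2\rho_n$. If $K\le(n\delta_n^2)^{1/d}$, then $\rho_n=1/K$. Otherwise $\rho_n$ is given by \eqref{eq-rates}.

\begin{theorem}[Exact posterior contraction rate]\label{thm-rate}
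Under Assumptions~\ref{a-space}--\ref{a-hyper}, the following limits hold in $P_0$-probability.
\begin{enumerate}
\item If $\tau<\bar\tau$, then $\Pi_n\{\epsilon_1(\pi,\pi_0)>C\rho_n\}\to0$.
\item If $\tau\le\bar\tau$ and $K\rho_n\ge C$, then $\Pi_n\{\epsilon_1(\pi,\pi_0)\le c\rho_n\}\to0$.
\item If $\tau<\bar\tau$ and $\log(1/\lambda_n)\ge C\zeta_n$, then $\Pi_n\{k=k_0,\ \epsilon(\pi,\pi_0)\le C\rho_n\}\to1$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{app-rate}. The first two parts need no penalty on the number of clusters. The third needs a penalty between $C n\delta_n^2\rho_n$ and $o(n\delta_n^2)$, which forces $\rho_n\to0$. For a fixed signal in the plane and $K\ge\sqrt n$, a penalty of order $\sqrt n$ suffices, compared with the nearly linear penalty of \citet{bs}.

The benchmark for these rates is the classical minimax bound of \citet{kt}. We record it with its dependence on $\delta_n$.

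\begin{proposition}[Minimax benchmark]\label{prop-minimax}
Take independent uniform locations and $N\{\mu_0(s_i),1\}$ responses with regional means $0$ and $\delta_n$, where $n\delta_n^2\to\infty$. Let $a_0,t_0\le1/8$ and let $C_{\mathcal B}$ be large. For every estimator $\widehat\pi$ with at most $k_{\max}$ cells and all large $n$, some two-cell partition $\pi_0$ satisfying Assumption~\ref{a-space} has $P_0\{\epsilon_1(\widehat\pi,\pi_0)>c(n\delta_n^2)^{-1/d}\}\ge1/2$.
\end{proposition}

Substituting \eqref{eq-rates} in Theorem~\ref{thm-rate} gives the following dichotomy.

\begin{corollary}[Critical dimension]
Let Assumptions~\ref{a-space}--\ref{a-hyper} hold.
\begin{enumerate}
\item If $d\le3$ and $\tau<\bar\tau$, the posterior contracts in $\epsilon_1$ at the minimax rate $(n\delta_n^2)^{-1/d}$ whenever $K\ge(n\delta_n^2)^{1/d}$.
\item If $d\ge4$, $\tau\le\bar\tau$ and $K/(n\delta_n^2)^{1/d}\to\infty$, then $\Pi_n\{\epsilon_1(\pi,\pi_0)\le M(n\delta_n^2)^{-1/d}\}\to0$ for every $M$. If moreover $d\ge5$ and $K^{d-4}\ge n\delta_n^2$, the posterior is inconsistent.
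\end{enumerate}
\end{corollary}

For example, take one observation per block, so that $n=K^d$, and let $\delta_n\to0$. The mislabeled volume corresponds to a boundary layer of $\delta_n^{-2/d}$ blocks when $d\le3$, which is optimal. For $d\ge5$ the layer has $\delta_n^{-1/2}$ blocks. Consistency then requires $\delta_n\gg n^{-2/d}$, although a suitably coarse mesh succeeds nearly down to $n^{-1/2}$.

\section{Credible sets}\label{sec-credible}

\citet{bs} ask how to choose the learning rate so that credible regions have frequentist coverage. We show that the mesh is decisive here. Fix $\alpha\in(0,1)$. Given a distance and a data-dependent center, let $\widehat R$ be the smallest radius for which the closed ball has posterior mass at least $1-\alpha$. As in \citet{szabo}, we allow this radius to be multiplied by a constant. For partitions we use the distance $\epsilon$. For lists of representatives we use $\varrho(\mu,\mu')=\min_\sigma\max_j\|\mu_j-\mu'_{\sigma(j)}\|$, where $\sigma$ ranges over permutations and lists of different lengths are infinitely far apart. Write $\mu^0=(\mu_{1,0},\ldots,\mu_{k_0,0})$.

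\begin{theorem}[Coverage on a fine mesh]\label{thm-credible}
Suppose that the conditions of Theorem~\ref{thm-rate}(3) hold.
\begin{enumerate}
\item If $K\rho_n\ge C$, there is a constant $M$ such that $P_0\{\epsilon(\widehat\pi,\pi_0)\le M\widehat R\}\to1$ for every choice of center $\widehat\pi$. If $\widehat\pi$ minimizes $\widehat R$ over the support of the prior, then $P_0(c\rho_n\le\widehat R\le C\rho_n)\to1$.
\item For every $M_n\to\infty$, we have $\Pi_n\{\varrho(\mu,\mu^0)>M_n(n^{-1/2}+\delta_n\rho_n)\}\to0$ in $P_0$-probability.
\item If $d=2$ and $K\ge\sqrt n\,\delta_n$, the rate in part 2 is $n^{-1/2}$. In that case, for each $\beta>0$ there is an $M$ such that $\liminf_nP_0\{\varrho(\widehat\mu,\mu^0)\le M\widehat R\}\ge1-\beta$ for every choice of center $\widehat\mu$.
\end{enumerate}
\end{theorem}

For $d\le3$, part 1 gives confidence sets for the partition whose radius has the minimax order. On the mesh of the existing theory, the corresponding statements fail in a simple example.

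\begin{proposition}[Failure of coverage on a coarse mesh]\label{prop-coarse}
Let $d=2$. Take independent uniform locations, quadratic loss, a Gaussian $q_0$, and $N\{\mu_0(s_i),1\}$ responses, where $\mu_0$ is the indicator that the first coordinate exceeds $1/3$. Let $K^2\asymp n/\log^{1+\alpha_b}n$ and $\log(1/\lambda_n)\asymp n/\log^{\alpha_p}n$, where $0<\alpha_p<\alpha_b$ and $K$ is not divisible by $3$. For every fixed $\tau>0$ and $M$, the smallest credible balls for the partition and for the representatives have coverage tending to zero after inflation by $M$.
\end{proposition}

The proofs are given in Sections~\ref{app-credible} and~\ref{app-props}.

\section{Conclusion}\label{sec-conc}

The statistical price of a spanning-tree prior is set by the intersection properties of random walks, and it can be far smaller than the size of the partition space suggests. In two and three dimensions a fine mesh gives minimax recovery, adaptation to the signal strength, and a posterior spread of the same order as the error. In higher dimensions the mesh has to be matched to the signal.

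Several questions remain open. Our lower bound includes $\tau=\bar\tau$, and hence ordinary posteriors, but our upper bound needs $\tau<\bar\tau$. In this respect it is less general than the coarse-mesh theorem of \citet{bs}, which allows every fixed learning rate. We have kept the number of clusters bounded, unlike \citet{hs} and \citet{hps}. Finally, the inflation constants in Theorem~\ref{thm-credible} are not explicit, and we have not studied the cost of posterior sampling on a fine mesh.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries for the proof of Theorem~\ref{thm-prior}}\label{app-walk}

\subsection{Standard facts}

A \emph{walk} is the Markov chain on $\Lambda$ that moves to each neighbor with probability $1/(4d)$ and otherwise stays in place. Its $j$-step kernel $p_j$ is symmetric. Write $B(x,L)=\{y\in\Lambda:\|y-x\|_\infty\le L\}$. For integers $1\le L\le K$ we have $L^d\le|B(x,L)|\le(3L)^d$, and the following estimates hold.
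\begin{enumerate}
\item[(R1)] $p_j(x,y)\le C(1+j)^{-d/2}$ for $j\le2K^2$.
\item[(R2)] A walk from $x$ leaves $B(x,L)$ within $j$ steps with probability at most $Cj/L^2$.
\item[(R3)] If $u\ge0$ on $\Lambda$ is superharmonic on $B(x,8L)$, then $u\ge cL^{-d}\sum_{y\in B(x,4L)}u(y)$ on $B(x,4L)$.
\item[(R4)] If $v\ge0$ on $\Lambda$ is subharmonic on $B(x,L)$, then $v(x)\le CL^{-d}\sum_{y\in B(x,L)}v(y)$.
\end{enumerate}
On $\mathbb Z^d$ these are the heat-kernel bound, the maximal inequality, the weak Harnack inequality and the mean-value inequality \citep{ll,barlow}. They pass to $\Lambda$ because our walk is the image of the lazy walk on $\mathbb Z^d$ under the map that folds each coordinate onto $\{1,\ldots,K\}$. This map is $1$-Lipschitz and is at most $3^d$-to-one on a cube of radius $K$. For (R1), sum the Gaussian upper bound over preimages.

Let $\LE$ denote chronological loop erasure. We use two facts about spanning trees \citep[Chapters 4 and 10]{lp}.
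\begin{enumerate}
\item[(T1)] Start from a nonempty set of roots. Repeatedly choose a vertex, run a walk from it until it hits the current forest, and add the loop erasure. Once every vertex is covered, the result is uniform among spanning forests with exactly one root in each component. The choices may depend on the past and on independent randomness \citep{wilson}.
\item[(T2)] If $G'$ is obtained from a finite connected graph $G$ by identifying vertices, their uniform spanning trees can be coupled so that the edge set of the tree of $G'$ is contained in that of $G$. This follows from the negative correlation theorem of \citet{fm} and Strassen's theorem.
\end{enumerate}

\subsection{The effect of one branch}

Let $A,O\subset\Lambda$ be disjoint, with $O\ne\varnothing$. Let $u(z)=u_A(z)$ be the probability that a walk from $z$ hits $A$ before $O$, and put $v=1-u$. Outside $O$, the function $u$ is superharmonic and $v$ is subharmonic. Let $Z,Z'$ be independent walks with initial law $\nu$, stopped on $A\cup O$, and put $\gamma=\LE(Z)\setminus O$. Adding $\gamma$ to $A$ increases $\nu(u)=\sum_z\nu(z)u(z)$ by
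\[
\Delta=\nu(u_{A\cup\gamma})-\nu(u_A)=P(Z'\text{ visits }\gamma\text{ and ends in }O\mid Z).
\]
The next lemma drives both halves of Theorem~\ref{thm-prior}. Its proof uses the device of \citet{lps}, who exchange the futures of two walks at a meeting point.

\begin{lemma}[Gain from one branch]\label{lem-gain}
Fix $M\ge2$. Suppose that $B(x,3L)\cap O=\varnothing$, that $\nu$ is supported on $B(x,L)$ with $\max\nu\le ML^{-d}$, and that $v\le M\nu(v)$ on $B(x,3L)$. Then, with $c=c(d,M)$:
\begin{enumerate}
\item if $\nu(v)\ge1/2$, then $E\Delta\ge c/\kappa(L)$;
\item if $u\ge1/M$ on $B(x,2L)$, then $E(\Delta;\,Z\text{ ends in }A)\ge c\,\nu(v)/\kappa(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar v=\nu(v)$, which we may assume positive, and $W=B(x,2L)\setminus A$. In case 1, let $\mathcal S$ be the event that both walks end in $O$. In case 2, let it be the event that one ends in $A$ and the other in $O$. For two independent walks from the same $z\in W$, the probability of $\mathcal S$ is $v(z)^2$ or $2u(z)v(z)$, respectively. In both cases it is at least $cv(z)^2/\bar v$. For two walks from any points of $W$, it is at most $2M\bar v$.

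Suppose that $Z_i=Z'_j\in W$, and let $(\eta_0,\ldots,\eta_m)=\LE(Z[0,i])$. Let $\iota$ be the least index $l$ for which $Z[i,\infty)$ visits $\eta_l$, and define $\iota'$ in the same way from $Z'[j,\infty)$. The path $(\eta_0,\ldots,\eta_\iota)$ is an initial segment of $\LE(Z)$. Hence $Z'$ visits $\gamma$ if $\iota'\le\iota$. Let $J$ count the pairs $0\le i,j\le L^2$ such that $Z_i=Z'_j\in W$, $\iota'\le\iota$, and $\mathcal S$ occurs.

\emph{First moment.} Given the pasts up to a meeting, the two futures are exchangeable, and $\mathcal S$ is symmetric in them. So the condition $\iota'\le\iota$ retains at least half the probability of $\mathcal S$. With $g(z)=\sum_{i\le L^2}P(Z_i=z)$, the Cauchy--Schwarz inequality gives
\[
EJ\ge\frac c{\bar v}\sum_{z\in W}g(z)^2v(z)^2
\ge\frac c{\bar vL^d}\Big\{\sum_{i\le L^2}E[v(Z_i);\,Z_i\in W]\Big\}^2 .
\]
The process $v(Z_i)$ is a martingale and vanishes on $A$. Stop it when $Z$ leaves $B(x,2L)$, at which time its value is at most $M\bar v$. By (R2),
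\[
E[v(Z_i);\,Z_i\in W]\ge\bar v-CM\bar v\,i/L^2\ge\bar v/2\qquad(0\le i\le cL^2).
\]
Therefore $EJ\ge c\bar vL^{4-d}$.

\emph{Second moment.} Symmetry of the kernel gives $P(Z'_j=z)\le\max\nu\le ML^{-d}$ for $z\in W$. Apply this at the earlier of two times $j,j'$, and bound the stopped transitions by the unstopped ones. Whatever the order of the times,
\[
P(Z_i=Z'_j\in W,\ Z_{i'}=Z'_{j'}\in W)\le ML^{-d}\max_zp_{|i-i'|+|j-j'|}(z,z).
\]
By the Markov property at times $\max(i,i')$ and $\max(j,j')$, requiring $\mathcal S$ contributes a further factor of at most $2M\bar v$. By (R1),
\[
EJ^2\le C\bar vL^{4-d}\sum_{l=0}^{2L^2}(1+l)^{1-d/2}\le C\bar vL^{8-2d}\kappa(L).
\]
It follows that
\begin{equation}\label{eq-meet}
P(\mathcal S,\ Z'\text{ visits }\gamma)\ge P(J>0)\ge(EJ)^2/EJ^2\ge c\bar v/\kappa(L).
\end{equation}
This proves part 1.

For part 2, apply (T1) with roots $A\cup O$. Running $Z'$ first shows that $Z'_0$ is joined to $A$ with probability $P(Z'\text{ ends in }A)$. Running $Z$ first shows that this probability equals
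\[
P(Z'\text{ visits }\gamma,\ Z\text{ ends in }A)+P(Z'\text{ avoids }\gamma,\ Z'\text{ ends in }A).
\]
Thus $P(Z'\text{ visits }\gamma,\ Z\text{ ends in }A)=P(Z'\text{ visits }\gamma,\ Z'\text{ ends in }A)$. Subtracting the event on which both walks end in $A$ shows that the two cases making up $\mathcal S$ contribute equally to \eqref{eq-meet}. One of the two contributions is $E(\Delta;\,Z\text{ ends in }A)$.
\end{proof}

We also need an upper bound. Call $Q=B(x,8L)$ \emph{interior} if $B(x,9L)$ is a full cube of $\mathbb Z^d$. Let $Z,Z'$ be independent walks killed on leaving $Q$, where $Z'$ has initial law $\nu$. Put $H_\nu(Z)=P(Z'\text{ meets the range of }Z\mid Z)$.

\begin{lemma}[Hitting one walk]\label{lem-hit}
If $Q$ is interior and $\nu$ is supported on $B(x,L)$ with $\max\nu\le ML^{-d}$, then $E\exp\{c\kappa(L)H_\nu(Z)\}\le2$ for every starting point of $Z$ in $Q$, with $c=c(d,M)$.
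\end{lemma}

\begin{proof}
For $d\le3$ this follows from $H_\nu\le1$. Let $d\ge4$. Holding steps do not affect ranges, so we may use simple random walks on $\mathbb Z^d$. The last-exit decomposition and the Green function bound $G(y,z)\le C(1+\|y-z\|)^{2-d}$ give $H_\nu(Z)\le CL^{2-d}\Capa(\text{range of }Z)$, where $\Capa$ is the discrete capacity \citep[Chapter 6]{ll}. Capacity is subadditive and is at most the cardinality.

Cut the unkilled walk into consecutive pieces of $L$ positions. Let $\xi_j$ be $\kappa(L)L^{2-d}$ times the capacity of the $j$th piece. The $\xi_j$ are independent, lie in $[0,1]$, and satisfy $E\xi_j\le C/L$. For $d\ge5$ the last bound is immediate. For $d=4$ it holds because the range of an $L$-step walk has expected capacity $O(L/\log L)$ \citep{ass}. The walk leaves $Q$ within $mL$ pieces except with probability $Ce^{-cm}$, and $E\exp(\sum_{j\le mL}\xi_j)\le(1+C/L)^{mL}\le e^{Cm}$. Hence $P\{\kappa(L)H_\nu(Z)>C'm\}\le Ce^{-cm}$ for all integers $m\ge1$, which proves the claim.
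\end{proof}

\section{Proof of Theorem~\ref{thm-prior}(1)}\label{app-lower}

We grow a tree inside each true region until most walks started in that region hit the tree before leaving.

\subsection{Geometry}

Fix a region $D_{\ell,0}$. Let $\Omega$ be the set of blocks with centers in it, and let $O=\Lambda\setminus\Omega$. Let $h(x)$ be $K$ times the distance from the center of block $x$ to $\mathcal B_0$. The covering assumption gives
\begin{equation}\label{eq-layer}
\#\{x:h(x)\le y\}\le CyK^{d-1}\qquad(y\ge1).
\end{equation}
Put $b=16d$ and $\Omega_R=\{x\in\Omega:h(x)\ge bR\}$. If $x\in\Omega_R$, then $B(x,8R)\subset\Omega$ and $h\ge h(x)/2$ on this ball.

By the covering and volume assumptions, each region has a point at distance at least $t_1$ from $\mathcal B_0$, for a constant $t_1\le t_0$. Let $o=o_\ell$ be a block containing that point. Let $R_0$ be the largest power of two with $4bR_0\le t_1K$, and let $L$ be the power of two in $(Kt/2,Kt]$. We may assume $1\le L\le R_0$, since otherwise $t\ge c$ and the assertion is trivial. Then $o\in\Omega_{2R_0}$.

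For $1\le R\le R_0$, every $x\in\Omega_{2R}$ is joined to $o$ by a lattice path in $\Omega_R$. Indeed, their centers are joined by a curve in $D_{\ell,0}$ at distance at least $2bR/K$ from $\mathcal B_0$. The closed blocks meeting this curve form a connected subset of $\Omega_R$.

\subsection{Steering the branches}

Start with $A=\{o\}$. A \emph{step in $B(x,R)$} takes $\nu$ uniform on that ball, draws $Z$ conditionally on ending in $A$, and adds $\LE(Z)$ to $A$. Every step below satisfies the hypotheses of Lemma~\ref{lem-gain}(2) with a constant $M$. So the conditioning event has probability $\nu(u)\ge1/M$, and the expected increase of $\nu(u)$ is at least $c\nu(v)/\kappa(R)$. The function $u$ never decreases. We repeatedly use optional stopping in the following form: a nonnegative quantity that starts at $V_0$, and falls by at least $g$ in conditional expectation at each step, allows at most $V_0/g$ steps in expectation. Write $\bar u_R(x)$ for the average of $u$ over $B(x,R)$.

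\emph{First stage.} For $R=1,2,4,\ldots,R_0$ in turn, take steps in $B(o,R)$ until $\bar u_R(o)\ge1/2$. During these steps $\nu(v)\ge1/2$. Also $u\ge c$ on $B(o,4R)$ by (R3), using the previous value of $R$, or $u(o)=1$ when $R=1$. The expected number of steps is therefore at most
\[
C\sum_R\kappa(R)\le C\{\log^2(eK)+\kappa(K)\}\le C\{\log^2(eK)+\varphi(t)\}.
\]
From now on, $u\ge c_1$ on $B(o,4R_0)$ for a constant $c_1\le1/2$, again by (R3).

\emph{Second stage.} We next reduce $V=\sum_{x\in\Omega}v(x)$.

\begin{lemma}[A useful step exists]\label{lem-step}
There is a constant $C_1$ such that, if $1\le R\le R_0$ is an integer and $V>C_1RK^{d-1}$, some step decreases $V$ by at least $cR^d/\kappa(R)$ in expectation.
\end{lemma}

\begin{proof}
Suppose first that $\bar u_R(x)<c_1$ for some $x\in\Omega_{2R}$. Since $\bar u_R(o)\ge c_1$, a path from $o$ to $x$ in $\Omega_R$ contains neighbors $y',y$ with $\bar u_R(y')\ge c_1>\bar u_R(y)$. By (R3), $u\ge c$ on $B(y,4R)$. A step in $B(y,R)$ has $\nu(v)\ge1/2$, so it gives the required decrease.

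Otherwise (R3) gives $u\ge c$ throughout $\Omega_{2R}$. Let $x$ maximize $vh^2$ over $\Omega$, and call the maximum $H^2$. Then $v\le\min(1,H^2/h^2)$ on $\Omega$. Summing over dyadic ranges of $h$ with \eqref{eq-layer} gives $V\le C(1+H)K^{d-1}$. For large $C_1$ this implies $h(x)\ge H\ge4bR$.

Put $R'=\lfloor h(x)/b\rfloor\ge R$. On $B(x,3R')$ we have $h\ge h(x)/2\ge2bR$. Hence $u\ge c$ there, and $v\le4v(x)$ there by the choice of $x$. By (R4), $v(x)\le C\nu(v)$ for $\nu$ uniform on $B(x,R')$. So Lemma~\ref{lem-gain}(2) applies to a step in $B(x,R')$. Since $v(x)=H^2/h(x)^2\ge(R/R')^2$, the expected decrease of $V$ is at least
\[
c\,v(x)\frac{(R')^d}{\kappa(R')}\ge cR^2\frac{(R')^{d-2}}{\kappa(R')}\ge c\frac{R^d}{\kappa(R)}.\qedhere
\]
\end{proof}

For $R=R_0,R_0/2,\ldots,L$ in turn, apply Lemma~\ref{lem-step} until $V\le C_1RK^{d-1}$. Each round starts with $V\le CRK^{d-1}$. It therefore takes at most $C(K/R)^{d-1}\kappa(R)=C\varphi(R/K)$ steps in expectation. As $\varphi(2y)\le\varphi(y)/2$, the total over all rounds is at most $C\varphi(L/K)\le C\varphi(t)$.

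\subsection{Completion of the proof}

Carry out both stages in every region. With probability at least $1/2$, this takes at most $m=C\{\varphi(t)+\log^2(eK)\}$ steps in all. A steered walk stays in its own set $\Omega$, so it never meets the tree of another region. Each step is thus a step of Wilson's algorithm with roots $o_1,\ldots,o_{k_0}$, conditioned on an event of probability at least $1/M$. Consequently, with probability at least $M^{-m}/2$, the unconditioned algorithm reaches a forest for which $V\le C_1LK^{d-1}$ in every region.

Given that forest, a block $x\in\Omega$ is joined to a wrong root with probability at most $v(x)$. By Markov's inequality, with conditional probability at least $1/2$ there are at most $CLK^{d-1}$ such blocks. At most $CK^{d-1}$ blocks meet $\mathcal B_0$. So a fraction of at least $M^{-m}/4$ of the rooted forests satisfy $\epsilon_1(\pi,\pi_0)\le Ct$.

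Let $e_K\le dK^d$ be the number of edges of $G_K$ and $N_K$ its number of spanning trees. Every spanning tree becomes a rooted forest after $k_0-1$ suitable deletions, and each forest arises from at most $e_K^{k_0-1}$ trees. There are thus at least $N_Ke_K^{1-k_0}$ rooted forests. Each equals $T\setminus F$ for some pair $(T,F)$, whose $\Pi^{k_0}$-probability is at least $N_K^{-1}e_K^{1-k_0}$. Hence
\[
\Pi^{k_0}\{\epsilon_1(\pi,\pi_0)\le Ct\}\ge e_K^{2-2k_0}M^{-m}/4 .
\]
For $k>k_0$, generate $F$ by first choosing $k_0-1$ edges and then the rest. The further cuts refine the partition and cannot increase $\epsilon_1(\pi,\pi_0)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm-prior}(2)}\label{app-upper}

Let $w(x)$ be the fraction of block $x$ that lies in the specified cell of $\pi'$, and put $\bar w=1-w$. For $U\subset\Lambda$ define
\[
\chi(U)=\min\Big\{\sum_{x\in U}w(x),\ \sum_{x\in U}\bar w(x)\Big\}.
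\]
A cluster with block set $U$ contributes at least $K^{-d}\chi(U)$ to $\epsilon_1(\pi,\pi')$. The function $\chi$ is nonnegative and superadditive over disjoint sets. So errors forced by local connections persist when edges are added. This permits a comparison with independent wired trees, in the spirit of \citet{abnw}.

\subsection{One cube}

For an interior cube $Q=B(x,8L)$, identify all vertices outside $Q$ and take a uniform spanning tree. Let $\mathcal W$ be the forest on $Q$ formed by the tree edges with both ends in $Q$. Let $S$ be the sum of $\chi$ over the components of $\mathcal W$.

\begin{lemma}[Local components straddle the boundary]\label{lem-local}
If $\chi\{B(x,L)\}\ge a'L^d$, then $P(S\le cL^d)\le e^{-c\kappa(L)}$, with $c=c(d,a')$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(L)$. Let $\nu_1$ and $\nu_2$ be the probability measures on $B(x,L)$ proportional to $w$ and $\bar w$. Their masses are at most $L^{-d}/a'$. Independently of $\mathcal W$, draw independent points $x_1,\ldots,x_m$ from $\nu_1$ and $y_1,\ldots,y_m$ from $\nu_2$, where $m=\lceil C_2\kappa\rceil$. Let $\mathcal E$ be the event that no $x_i$ is connected in $\mathcal W$ to any $y_j$. We claim that, for a suitable constant $C_2$,
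\begin{equation}\label{eq-probes}
P(\mathcal E)\le e^{-c\kappa}.
\end{equation}

Generate the tree by (T1) with $O=\Lambda\setminus Q$, starting from $x_1,\ldots,x_m$. Let $A$, initially empty, consist of the vertices of $Q$ on the branches added so far. Each of them is connected in $\mathcal W$ to some $x_i$. While $\nu_1(u)\le1/2$, Lemma~\ref{lem-gain}(1) gives $E\Delta\ge c/\kappa$ for the next branch, conditionally on the past. Continuing its walk until it leaves $Q$ gives $\Delta\le H_{\nu_1}(Z)$, so $E\Delta^2\le C/\kappa^2$ by Lemma~\ref{lem-hit}. The Paley--Zygmund inequality now gives $P(\Delta\ge c/\kappa)\ge c$. By a binomial tail bound, if $C_2$ is large then $\nu_1(u)>1/2$ after $m$ branches, except with probability $e^{-\kappa}$. On this event (R3) gives $\nu_2(u)\ge c_2$ for a constant $c_2>0$.

Now keep $A$ fixed and continue the algorithm from $y_1,y_2,\ldots$. Let $Z^j$ be the walk from $y_j$, continued until it leaves $Q$. If $Z^j$ hits $A$ and avoids the ranges of $Z^1,\ldots,Z^{j-1}$, then $\mathcal E$ fails. Given the past, this has probability at least $c_2-\sum_{i<j}H_{\nu_2}(Z^i)$. Use the first $\lceil\beta\kappa\rceil$ of these walks, for a small constant $\beta$. Since they are independent, Lemma~\ref{lem-hit} and Markov's inequality give
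\[
P(\mathcal E)\le e^{-\kappa}+(1-c_2/2)^{\beta\kappa}+2^{\beta\kappa}e^{-cc_2\kappa/2}.
\]
This proves \eqref{eq-probes} when $\kappa$ exceeds a constant. For the remaining values, the walk from $y_1$ alone gives $P(\mathcal E)\le1-(1-e^{-1})c_2$, which suffices.

Finally, suppose that $S\le\eta L^d$, where $\eta<a'$. Give a component of $\mathcal W$ color 1 if its $w$-mass exceeds its $\bar w$-mass, and color 2 otherwise. Each $x_i$ has color 1, and each $y_j$ has color 2, with conditional probability at least $1-\eta/a'$. If they all do, $\mathcal E$ occurs. Hence $P(S\le\eta L^d)\le(1-\eta/a')^{-2m}P(\mathcal E)$. Taking $\eta$ small completes the proof.
\end{proof}

\subsection{Completion of the proof}

First let $t\le c_3$, for a small constant $c_3$, and put $L=\lfloor Kt\rfloor$. Discard a margin of width at least $9L$ and tile the rest of $\Lambda$ with $m^d$ cubes of side $L$, where $m=\lfloor K/L\rfloor-18$. If $c_3$ is small, both $w$ and $\bar w$ have average at least $a/2$ on the tiled set. Let $\mathcal T_1$ and $\mathcal T_2$ consist of the tiles on which $w$ and $\bar w$, respectively, have average at least $a/4$. Each family contains at least $am^d/4$ tiles, and together they contain all tiles.

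At least $cm^{d-1}$ tiles of $\mathcal T_1$ equal or adjoin a tile of $\mathcal T_2$. This is clear if $|\mathcal T_1\cap\mathcal T_2|\ge am^d/8$. Otherwise both $\mathcal T_1$ and its complement have at least $am^d/8$ tiles, and the edge-isoperimetric inequality in the grid gives $cm^{d-1}$ edges between them \citep{bl}. Each such pair of tiles lies in a ball $B(x,L)$ with $\chi\{B(x,L)\}\ge aL^d/4$. By greedy selection we obtain $N\ge c(K/L)^{d-1}$ such centers $x_i$ for which the balls $B(x_i,9L)$ are disjoint full cubes.

Put $Q_i=B(x_i,8L)$ and identify all vertices outside $\bigcup_iQ_i$. The resulting graph consists of the wired cubes joined at one vertex, so its uniform spanning tree is a union of independent wired trees. By (T2), we may suppose that $T$ contains independent forests $\mathcal W_1,\ldots,\mathcal W_N$ as in Lemma~\ref{lem-local}, with sums $S_1,\ldots,S_N$. For a small constant $\beta$, the probability that at most $\beta N$ of the $S_i$ exceed $cL^d$ is at most
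\[
\binom N{\lfloor\beta N\rfloor}e^{-c(1-\beta)N\kappa(L)}\le e^{-cN\kappa(L)/2}\le e^{-c'\varphi(t)}.
\]
At most $k_{\max}$ of the cubes contain an edge of $F$. In any other cube, each component of $\mathcal W_i$ lies in a single cluster. If $c_3$ is small, then $\beta N\ge2k_{\max}$. Outside the exceptional event, superadditivity therefore gives
\[
\epsilon_1(\pi,\pi')\ge K^{-d}(\beta N/2)\,cL^d\ge c''t .
\]
This proves the assertion for $t\le c_3$. For $t>c_3$, apply it to $c_3t$, which is at least $1/K$ when $K\ge c_3^{-2}$, and use $\varphi(c_3t)\ge\varphi(t)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm-rate}}\label{app-rate}

\subsection{Bounds for one observation}

Condition on a location $s$, and write $\mu_0=\mu_0(s)$ and $\theta=\nabla\Phi(\mu)-\nabla\Phi(\mu_0)$. The excess loss is
\begin{equation}\label{eq-excess}
l_\mu(X)=D_\Phi(X,\mu)-D_\Phi(X,\mu_0)=D_\Phi(\mu_0,\mu)-\langle\theta,X-\mu_0\rangle .
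\end{equation}
On a fixed compact convex neighborhood of $\mathcal K$ in $\mathcal U$, the divergence is comparable to the squared distance and $\nabla\Phi$ is bi-Lipschitz.

\begin{lemma}[Exponential moments]\label{lem-mgf}
For $\|z\|\le c$ we have $E_0\exp\langle z,X-\mu_0\rangle\le\exp(C\|z\|^2)$. If $\tau<\bar\tau$, then for all $\mu\in\mathcal U$,
\[
E_0e^{-\tau l_\mu(X)}\le\exp\{-c\min(\|\mu-\mu_0\|^2,1)\}.
\]
\end{lemma}

\begin{proof}
By the inverse function theorem and compactness, every small $z$ equals $\bar\tau\theta$ for some $\mu$ with $\|\mu-\mu_0\|\le C\|z\|$. The first claim follows from \eqref{eq-central} and \eqref{eq-excess}.

For the second, let $\theta\ne0$ and $\omega=\min(\|\theta\|,1)$. Evaluate \eqref{eq-excess} at $y=\mu_0+c'\omega\theta/\|\theta\|$, with $c'$ small. Since $D_\Phi(y,\mu)\ge0$,
\[
D_\Phi(\mu_0,\mu)\ge\langle\theta,y-\mu_0\rangle-D_\Phi(y,\mu_0)\ge c\,\omega\|\theta\|.
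\]
Let $\psi(\tau')=\log E_0e^{-\tau'l_\mu(X)}$ and take $\tau'=c''\omega/\|\theta\|$, with $c''\le\tau$ small. The first claim gives $\psi(\tau')\le-cc''\omega^2+C(c''\omega)^2\le-c\omega^2$. The function $\psi$ is convex and $\psi(\bar\tau)\le0$, so $\psi(\tau)\le(1-\tau/\bar\tau)\psi(\tau')$. Finally, integrating the Hessian along the segment from $\mu_0$ to $\mu$ gives $\omega\ge c\min(\|\mu-\mu_0\|,1)$.
\end{proof}

\subsection{The integrated scores}

Let $\mathcal L=\sum_i[D_\Phi\{X_i,\mu_\pi(s_i)\}-D_\Phi\{X_i,\mu_0(s_i)\}]$. For a set $\mathcal E$ of parameter values put $I_k(\mathcal E)=\int_{\mathcal E}e^{-\tau\mathcal L}d\Pi^k$, and write $I_k$ for the integral over the whole space. Then $\Pi_n(\mathcal E\mid k)=I_k(\mathcal E)/I_k$, and $\Pi_n(k)\propto\lambda_n^kI_k/k!$. Since $\rho_n\ge(n\delta_n^2)^{-1/d}$, we have
\[
\zeta_n\ge(n\delta_n^2)^{1/2}\ge\log^2(nK)\to\infty .
\]

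For $\tau\le\bar\tau$, \eqref{eq-central} and Jensen's inequality give $E_0e^{-\tau\mathcal L}\le1$, and hence
\begin{equation}\label{eq-num1}
E_0I_k(\mathcal E)\le\Pi^k(\mathcal E).
\end{equation}
For $\tau<\bar\tau$, Lemma~\ref{lem-mgf} and the design assumption give
\begin{equation}\label{eq-num2}
E_0e^{-\tau\mathcal L}\le\exp\Big\{-cn\int_{\mathcal D}\min(\|\mu_\pi-\mu_0\|^2,1)\Big\}
\le\exp\{-cn\delta_n^2\epsilon_1(\pi,\pi_0)\}.
\end{equation}
The last step holds because $\delta_n$ is bounded and each $\mu_j$ is at distance less than $\delta_n/2$ from at most one true representative.

\begin{lemma}[Lower bound on the scores]\label{lem-den}
With $P_0$-probability tending to one, $I_k\ge e^{-C_*\zeta_n}$ for all $k_0\le k\le k_{\max}$, where $C_*$ is a constant.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the set on which $\epsilon_1(\pi,\pi_0)\le C\rho_n$ and each $\mu_j$ is within $n^{-1/2}$ of the representative of the best match of $D_j$. If $\rho_n<1$, then $\varphi(\rho_n)\le\zeta_n$. If $\rho_n=1$, the restriction on $\pi$ is vacuous. In either case Theorem~\ref{thm-prior}(1) and the positivity of $q_0$ give $\Pi^k(\mathcal N)\ge e^{-C\zeta_n}$.

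On $\mathcal N$, by \eqref{eq-excess} and Lemma~\ref{lem-mgf}, the mean and variance of $\mathcal L$ are at most $Cn\int\|\mu_\pi-\mu_0\|^2\le C(1+\zeta_n)$. The same bounds hold for the average $\bar{\mathcal L}$ of $\mathcal L$ under $\Pi^k(\cdot\mid\mathcal N)$. By Chebyshev's inequality, $\bar{\mathcal L}\le C\zeta_n$ with probability tending to one. Jensen's inequality gives $I_k\ge\Pi^k(\mathcal N)e^{-\tau\bar{\mathcal L}}$.
\end{proof}

\subsection{Completion of the proof}

In each part we combine a bound on an expectation with Markov's inequality and Lemma~\ref{lem-den}. If $k<k_0$, some true region is not a best match, so $\epsilon_1(\pi,\pi_0)\ge a_0$.

\emph{Part 1.} We may assume that $\rho_n$ is below a small constant, since otherwise the event is empty for large $C$. For $k<k_0$, \eqref{eq-num2} gives $E_0I_k\le e^{-cn\delta_n^2}$, while the prior odds of $k$ against $k_0$ are at most $e^{o(n\delta_n^2)}$. Hence $\Pi_n(k<k_0)\to0$. For $k\ge k_0$, \eqref{eq-num2} gives $E_0I_k\{\epsilon_1>M\rho_n\}\le e^{-cM\zeta_n}$. Choose $M$ with $cM>C_*+1$.

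\emph{Part 2.} For $c<a_0$ only $k\ge k_0$ matters. Since $\rho_n>1/K$, the definition of $\rho_n$ gives $\varphi(\rho_n)\ge\zeta_n$. Let $\eta\in(0,1)$ and $K\rho_n\ge1/\eta$. Theorem~\ref{thm-prior}(2) and \eqref{eq-num1} give
\[
E_0I_k\{\epsilon_1\le c\eta\rho_n\}\le e^{-c\varphi(\eta\rho_n)}\le e^{-c\zeta_n/\eta}.
\]
Choose $\eta$ with $c/\eta>C_*+1$.

\emph{Part 3.} Here $\rho_n\to0$, so $\Pi_n(k<k_0)\to0$ as above. For $k>k_0$ we have $E_0I_k\le1$, and the prior odds against $k_0$ are at most $\lambda_n$. Thus $\Pi_n(k>k_0)\to0$ if $\log(1/\lambda_n)\ge(C_*+1)\zeta_n$. When $k=k_0$ and $\epsilon_1(\pi,\pi_0)<a_0$, the best-match map is a bijection. Using its inverse gives $\epsilon_1(\pi_0,\pi)\le\epsilon_1(\pi,\pi_0)$, and part 1 finishes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm-credible}}\label{app-credible}

Let $\mathcal G=\{k=k_0,\ \epsilon(\pi,\pi_0)\le C\rho_n\}$, so that $\Pi_n(\mathcal G)\to1$. With probability tending to one, $\int e^{-\bar\tau\mathcal L}d\Pi^{k_0}\le e^{\zeta_n}$. H\"older's inequality and Lemma~\ref{lem-den} then give, simultaneously for all sets $\mathcal E$,
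\begin{equation}\label{eq-transfer}
\Pi_n(\mathcal E\mid k_0)\le e^{C\zeta_n}\,\Pi^{k_0}(\mathcal E)^{1-\tau/\bar\tau}.
\end{equation}

\emph{Part 1.} Once $\Pi_n(\mathcal G)>\alpha$, the credible ball contains some $\pi'\in\mathcal G$. Hence $\epsilon(\widehat\pi,\pi_0)\le\widehat R+C\rho_n$, and the credible ball lies in $\{\epsilon_1(\pi,\pi')\le2\widehat R\}$. For large $n$, the partition $\pi'$ has a cell with volume in $[a_0/2,1-a_0/2]$. By Theorem~\ref{thm-prior}(2), the set $\{\epsilon_1(\pi,\pi')\le c\eta\rho_n\}$ has $\Pi^{k_0}$-mass at most $e^{-c\zeta_n/\eta}$. For a small constant $\eta$, \eqref{eq-transfer} shows that its posterior mass tends to zero, uniformly in $\pi'$. Thus $\widehat R\ge c\rho_n$, and so $\epsilon(\widehat\pi,\pi_0)\le(1+C/c)\widehat R$. A ball of radius $2C\rho_n$ about any member of $\mathcal G$ contains $\mathcal G$, which bounds the minimal radius from above.

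\emph{Part 2.} Fix $\pi\in\mathcal G$ and label its cells so that $|D_j\triangle D_{j,0}|\le C\rho_n$. Let $n_j$ and $\bar X_j$ be the size and mean of the sample in $D_j$. Then
\[
n_j(\bar X_j-\mu_{j,0})=\sum_{i:s_i\in D_{j,0}}(X_i-\mu_{j,0})+U_j,
\qquad
U_j=\sum_i(\mathbf 1_{D_j}-\mathbf 1_{D_{j,0}})(s_i)\,(X_i-\mu_{j,0}).
\]
The first sum does not depend on $\pi$ and is $O_{P_0}(\sqrt n)$. For a unit vector $z$, Lemma~\ref{lem-mgf} gives $E_0\exp(c\delta_n\langle z,U_j\rangle)\le e^{C\zeta_n}$. Hence
\[
P_0(\|U_j\|>Mn\delta_n\rho_n)\le Ce^{(C-cM)\zeta_n}.
\]
Also $P_0(n_j<cn)\le e^{-cn}$, and $\zeta_n=o(n)$. Integrate these bounds over $\pi\in\mathcal G$ under $\Pi^{k_0}$, and apply Markov's inequality and \eqref{eq-transfer} with $M$ large. This shows that the posterior concentrates on partitions with $n_j\ge cn$ and $\|U_j\|\le Mn\delta_n\rho_n$ for all $j$. Uniformly over these partitions,
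\[
\|\bar X_j-\mu_{j,0}\|\le O_{P_0}(n^{-1/2})+C\delta_n\rho_n .
\]

Given such a partition, $\mu_j$ has density proportional to $\exp\{-\tau n_jD_\Phi(\bar X_j,\mu)\}q_0(\mu)$. The divergence is at least $c\min(\|\mu-\bar X_j\|^2,1)$ everywhere, and at most $C\|\mu-\bar X_j\|^2$ near $\bar X_j$. The normalizing constant is therefore at least $cn^{-r/2}$. Integrating separately near $\bar X_j$ and away from it gives, uniformly in $z\in\mathcal V$,
\begin{equation}\label{eq-conditional}
\begin{aligned}
\Pi_n(\|\mu_j-\bar X_j\|>Mn^{-1/2}\mid\pi)&\le Ce^{-cM^2}+o(1),\\
\Pi_n(\|\mu_j-z\|\le\eta n^{-1/2}\mid\pi)&\le C\eta^r+o(1).
\end{aligned}
\end{equation}
The first bound proves part 2.

\emph{Part 3.} Now $\delta_n\rho_n=n^{-1/2}$. By the second bound in \eqref{eq-conditional}, $\widehat R\ge\eta n^{-1/2}$ with probability tending to one, for a constant $\eta>0$ depending on $\alpha$. By part 2, there is an $M'$ such that $\Pi_n\{\varrho(\mu,\mu^0)\le M'n^{-1/2}\}>\alpha$ with probability at least $1-\beta$ for large $n$. On that event this set meets the credible ball, and $\varrho(\widehat\mu,\mu^0)\le(1+M'/\eta)\widehat R$. \hfill$\square$

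\section{Proofs of Propositions~\ref{prop-minimax} and~\ref{prop-coarse}}\label{app-props}

\begin{proof}[Proof of Proposition~\ref{prop-minimax}]
Divide $[0,1]^{d-1}$ into cubes $Q_j$ of side $t$, where $1/t$ is a large integer. For a binary vector $\omega$, let the two regions lie below and above the graph of $1/2+\sum_j\omega_j\dist(\cdot,\mathbb R^{d-1}\setminus Q_j)$. These functions are $1$-Lipschitz, so the covering condition holds. Moving vertically away from a graph does not decrease the distance to it, which gives the connectivity condition.

The Varshamov--Gilbert bound provides $\exp(ct^{1-d})$ vectors whose lower regions have pairwise symmetric differences of volume at least $c't$. The Kullback--Leibler divergences between their data laws are at most $Cn\delta_n^2t$. If $\epsilon_1(\widehat\pi,\pi_0)<c't/2$, then some union of cells of $\widehat\pi$ differs from the lower region of $\pi_0$ by a volume less than $c't/2$. This can hold for at most $2^{k_{\max}}$ of the selected vectors. Take $t$ to be a small multiple of $(n\delta_n^2)^{-1/d}$ and apply Fano's inequality for lists of size $2^{k_{\max}}$.
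\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-coarse}]
Put $L_n=\log^{1+\alpha_b}n$. With probability tending to one, every block contains of order $L_n$ observations, and its sample mean is within $0.05$ of its population mean, which lies in $\{0,1/3,2/3,1\}$. Let $\pi^\star$ label the blocks by rounding the population means. Its cells are two rectangles, and $\epsilon(\pi^\star,\pi_0)>0$.

By Theorems 2 and 3 of \citet{bs}, for every fixed $\tau$ the posterior concentrates on $k=2$ with representatives within $0.05$ of $0$ and $1$. Fix such representatives and label the clusters accordingly. A labeling that differs from $\pi^\star$ on $q$ blocks increases the loss by at least $cqL_n$. There are at most $K^{2q}$ such labelings.

Each of them has prior mass at most $K^{Cq}$ times that of $\pi^\star$. To see this, take a pair $(T,F)$ inducing it, and delete $F$ and the at most $4q$ tree edges at the differing blocks. All remaining edges lie within cells of $\pi^\star$. Adding at most $4q+1$ edges therefore gives a pair that induces $\pi^\star$, and this map is at most $K^{Cq}$-to-one. Since $\sum_{q\ge1}K^{Cq}e^{-cqL_n}\to0$, we obtain $\Pi_n(\pi=\pi^\star)\to1$. The smallest credible ball for the partition thus has radius zero and excludes $\pi_0$.

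One cell of $\pi^\star$ has a fraction of order $1/K$ of its area in the wrong region. Its sample mean therefore differs from its true representative by an amount of order $1/K\gg n^{-1/2}$. Given $\pi^\star$, the representatives are Gaussian, with standard deviations of order $n^{-1/2}$ and means within $O_{P_0}(1/n)$ of the sample means. After any fixed inflation, their smallest credible ball lies within $O_{P_0}(n^{-1/2})$ of the sample means, and so it excludes $\mu^0$ with probability tending to one.
\end{proof}

\end{document}
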